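# Exactly Stationary Low-Rank Models for Spatial Extremes from Independent Variables on a Fixed Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank Gaussian scale mixtures, such as the SHOT model of Hazra, Huser and Bolin, combine asymptotic dependence at short distances with asymptotic independence at long distances. However, their dependence structure approaches stationarity only as the number of knots tends to infinity. We show that this limit is unnecessary. On the plane, and on a sphere with sufficiently many knots, each knot can be moved by a bounded random amount so that the unconditional law of the process is exactly stationary and isotropic. Each move is computed from independent variables at boundedly many nearby mesh nodes. The number of knots and the sum-to-one constraint are unchanged, and the scale process still has a finite dependence range. In the plane, any knot density above the minimum needed to cover the domain suffices. The main tool is a stationary one-dependent Markov chain that properly colors the integers, built by a device from the approximation problem for Banach spaces. We also prove that independently placed knots never give stationarity, and that on a large torus no fixed number of knots gives both stationarity and a short dependence range. Our constants are very large, so the construction establishes what is possible rather than a practical design.

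**Keywords:** Extremal dependence; Finitely dependent coloring; Low-rank spatial process; Perturbed lattice; Spatial extremes; Stationarity.

## 1 Introduction

Extreme rainfall tends to strike nearby sites together and distant sites almost independently. For two variables $Y_1\sim F_1$ and $Y_2\sim F_2$, this contrast is summarized by

$$\chi=\lim_{u\to1}\Pr\{F_1(Y_1)>u\mid F_2(Y_2)>u\},$$

where $\chi>0$ means asymptotic dependence (AD) and $\chi=0$ means asymptotic independence (AI). The Gaussian scale mixture of Huser et al. (2017) puts all pairs of sites in the same class. The SHOT model of Hazra et al. (2021) removes this restriction. Its random scale varies in space, and is built from $K$ independent shocks spread by compactly supported basis functions that sum to one. Reich and Shaby (2012) and Shi et al. (2024) use related fixed-knot constructions.

The drawback is that the knots leave an imprint on the process. Hazra et al. (2021) show that the marginal tails are equivalent at all sites, and argue that the dependence structure becomes approximately stationary as $K\to\infty$. They therefore choose $K$ as a compromise between stationarity and computing time. Krupskii and Huser (2023) cite this nonstationarity as one reason to turn to convolution processes, which are not of low rank. The random partitions of Morris et al. (2017) also avoid fixed knots but, as Hazra et al. (2021) observe, lose their long-range advantage when the number of cells is fixed.

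We ask whether the compromise can be avoided by making the knots random. We impose four requirements:

1. *Fixed rank.* There is one knot for each mesh node, at a bounded distance from it, and boundedly many basis functions overlap.
2. *Coverage.* Every site is covered by a basis function, so the sum-to-one constraint can hold.
3. *Locality.* The knots are generated from independent variables at the nodes, each knot using only nearby nodes.
4. *Invariance.* The process is exactly stationary and isotropic.

The natural candidates all fail. A random rigid motion of the whole design violates locality. Poisson or Matérn hard-core knots violate the first two requirements. Independent jittering violates the fourth. Klatt et al. (2020) show that jittering can hide a lattice from the pair correlation function, but they find the lattice again in higher-order correlations; see also Yakir (2022).

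The closest earlier results concern perturbed lattices and colorings. Sodin and Tsirelson (2006) represent the isometry-invariant zeros of the Gaussian entire function as a perturbed lattice, with unbounded displacements. Björklund (2026) constructs stationary point processes at bounded distance from a lattice out of general ergodic actions, and Lachièze-Rey (2025) surveys the area. To our knowledge, no such construction generates an invariant set by bounded local moves.

Locality is much stronger than finite-range dependence of the law. Holroyd and Liggett (2016) found stationary, finitely dependent proper colorings of $\mathbb Z$, although no translation-equivariant local function of i.i.d. variables is a proper coloring (Holroyd et al., 2017). The same obstruction applies to knots (Proposition 9). Any local rule must therefore use the mesh, and yet leave no trace of it in the law of its output.

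We prove that all four requirements can be met on the plane and on large spheres. In the plane, this needs an arbitrarily small fraction of knots beyond the number required for the model to be defined at all. The key step is a stationary proper coloring that can be sampled locally from any suitable set of anchor points, with a law that does not depend on the anchors.

In §2 we describe the construction and the properties of the resulting model. In §3 we give three impossibility results, and §4 contains some discussion. All proofs are in the Supplementary Material that follows.

## 2 Modeling

### 2.1 The SHOT model with random knots

Let $\mathcal D$ be the plane, or a sphere whose area is an integer $K$. Write $d$ for geodesic distance and $|\cdot|$ for area. The unit of length is chosen so that there is one knot per unit area.

A *mesh* is a partition of $\mathcal D$ into Borel sets $Q_k$ of area one and diameter at most two, together with nodes $z_k\in Q_k$. In the plane we may use unit squares. The unit sphere can be partitioned into $K$ sets of equal area and diameter at most $7K^{-1/2}$ (Rakhmanov et al., 1994), which gives a mesh after rescaling.

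Fix a radius $\phi>0$. Random knots $\{\xi_k\}$ are *admissible* if, almost surely, they are distinct and locally finite, and every site is at distance less than $\phi$ from one of them. With the Wendland profile $\omega(x)=(1-x)_+^6(35x^2+18x+3)$, define

$$B_k(s)=\frac{\omega\{d(s,\xi_k)/\phi\}}{\sum_j\omega\{d(s,\xi_j)/\phi\}},\qquad V(s)=\sum_kB_k(s)^{1/\gamma}P_k, \tag{1}$$

where $\gamma>0$ and the $P_k$ are independent with $\Pr(P_k>x)=x^{-\gamma}$ for $x\ge1$. The SHOT process is

$$X(s)=R(s)Z(s),\qquad R(s)=\begin{cases}V(s),&\beta=0,\\ \{1+\beta\log V(s)\}^{1/\beta},&\beta>0.\end{cases} \tag{2}$$

When $\beta>0$ we assume $\gamma\ge1$, so that $V\ge1$. The process $Z$ is standard Gaussian, with a nonnegative, isometry-invariant correlation function. The knots, the $P_k$ and $Z$ are mutually independent. Conditionally on the knots, (2) is the core model of Hazra et al. (2021), written in terms of Pareto variables.

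### 2.2 A locally generated invariant knot design

#### 2.2.1 General construction

Let $\phi_*=\{2/(3\sqrt3)\}^{1/2}\approx0.62$ be the covering radius of the triangular lattice of unit density. Kershner (1939) proved that the centers of any covering of the plane by discs of radius $\phi$ have lower density at least $(\phi_*/\phi)^2$. Hence no admissible planar design of unit density exists when $\phi<\phi_*$, whether stationary or not. Our main result applies to every $\phi>\phi_*$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1$ and $L=c_0/\varepsilon$. Let $\mathcal D$ be the plane or a sphere of area $K\ge c_0\varepsilon^{-3}$, equipped with any mesh, and attach independent uniform variables $W_k$ to the nodes. Then there are measurable maps $f_k$ such that the knots*

$$\xi_k=f_k\big(W_j:\ d(z_j,z_k)\le L\big)$$

*have these properties:*

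*(a) almost surely, they are distinct, $d(\xi_k,z_k)\le L$ for all $k$, and every disc of radius one contains at most $c_0$ of them;*

*(b) almost surely, every site is within distance $(1+\varepsilon)\phi_*$ of a knot;*

*(c) the law of the set $\{\xi_k\}$ is invariant under all isometries of $\mathcal D$.*

We first generate, locally, an invariant tessellation into cells of size about $1/\varepsilon$. Neighboring cells then exchange knots so that their counts carry no information about the mesh. Finally, each cell arranges its own knots. All constants implied by $O(\cdot)$ are absolute.

#### 2.2.2 Construction of the coloring

**Lemma 2.** *There are a standard Borel probability space $(\Omega,\mu)$, a measurable map $\operatorname{col}$ from $\Omega$ to a finite set, and a bounded measurable $p:\Omega^2\to[0,\infty)$ such that, for all $x,x'\in\Omega$,*

$$\int p(x,y)\,\mu(dy)=\int p(y,x')\,\mu(dy)=\int p(x,y)p(y,x')\,\mu(dy)=1, \tag{3}$$

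*and $p(x,x')=0$ whenever $\operatorname{col}(x)=\operatorname{col}(x')$.*

The stationary Markov chain with transition density $p$ changes color at every step, yet forgets its state completely after two steps. By a result of Schramm (see Holroyd and Liggett, 2016), this cannot happen with finitely many states. Holroyd et al. (2020) give finitely dependent colorings that are functions of countable Markov chains, but we need the chain itself to be finitely dependent.

The kernel $p-1$ has square zero and a nonzero integral along the diagonal. Grothendieck (1955) showed that continuous kernels of this kind exist exactly when some Banach space lacks the approximation property, and Enflo (1973) found such a space. Our proof borrows the telescoping and random-choice devices of Enflo (1973) and Davie (1973). The additional point is to make $p$ nonnegative and exactly zero on whole color classes.

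To use the lemma, take a finite directed path and any maximal set of pairwise nonadjacent vertices, called *anchors*. The other vertices form runs of length one or two. Draw the states of the anchors independently from $\mu$. Then draw the states in each run with density equal to the product of $p$ over the edges that meet the run. By (3), this product integrates to one whatever the anchor states are. Each edge meets exactly one run, so the joint density of all the states is

$$\prod_{u\to v}p(x_u,x_v). \tag{4}$$

This is the law of the stationary chain. The sampling is local, and (4) does not involve the anchors, so we are free to choose them using a fixed coordinate system.

#### 2.2.3 Construction of the tessellation

By *noise* we mean a countable family of independent homogeneous Poisson processes on $\mathcal D$, with an infinite sequence of independent uniform marks at each point. A random set *has range $a$* if its restriction to any open set $A$ is a measurable function of the noise within distance $a$ of $A$. This function need not commute with isometries. A set is *$r$-separated* if its points are at mutual distances at least $r$.

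**Lemma 3.** *Let $\ell>0$; on a sphere, assume that $\ell$ is at most one hundredth of the radius. There is an $\ell$-separated random set $\mathcal N$ of noise points, with range $O(\ell)$ and isometry-invariant law, such that almost surely every site is within distance $4\ell$ of $\mathcal N$.*

The construction leaves infinitely many marks at each point unused, and we draw all later random choices from these. The Voronoi cells of $\mathcal N$ are convex polygons. Each has area at least $\ell^2/2$, diameter at most $8\ell$, and $O(1)$ edges. By invariance, almost surely no mesh node lies on an edge.

#### 2.2.4 Construction of the knot counts

Let $m_F$ be the number of nodes in a cell $F$. These counts reveal the mesh, so we modify them.

For $x\in Q_k$, consider the geodesic segment from $z_k$ to $x$. For cells $F,F'$ sharing an edge, let $w(F,F')$ be the area of the set of $x$ whose segment crosses this edge from $F'$ into $F$, minus the corresponding area for the opposite direction.

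Orient $\mathcal D$, and attach independent uniform variables $\theta_v\in[0,1)$ to the vertices of the tessellation. If the common edge runs from $u$ to $v$ counterclockwise around $F$, set

$$J(F,F')=\operatorname{round}\{w(F,F')+\theta_v-\theta_u\},\qquad n_F=m_F+\sum_{F'}J(F,F'), \tag{5}$$

where rounding is to the nearest integer. Almost surely $J(F',F)=-J(F,F')$, so $J(F,F')$ can be read as the net number of knots that $F$ receives from $F'$.

**Lemma 4.** *Let $\ell\ge1$. For every cell, $\sum_{F'}|J(F,F')|=O(\ell)$, and both $m_F$ and $n_F$ equal $|F|+O(\ell)$. Given the tessellation, the joint law of the counts $(n_F)$ depends neither on the mesh nor on the orientation.*

The second assertion is a gauge invariance, analogous to the one that makes the zeros of the Gaussian entire function stationary. Moving points between large cells along a bounded integer flow is an idea used by Marks and Unger (2017).

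#### 2.2.5 Full model specification

**Lemma 5.** *Let $\ell=c_1/\varepsilon$, where $c_1$ is a large absolute constant, and let $c_0$ in Theorem 1 be large in terms of $c_1$. One can place $n_F$ random points in the interior of each cell $F$ so that they are $1/4$-separated and every site of $F$ is within distance $(1+\varepsilon)\phi_*$ of one of them. Their law depends only on $F$, its center and $n_F$, and commutes with isometries.*

Each cell starts with the indices of the nodes that it contains. Whenever $J(F,F')>0$, cell $F'$ passes $J(F,F')$ of its original indices to $F$. Each cell then assigns the $n_F$ indices that it holds to the points of Lemma 5, which are drawn independently across cells. This defines the knots $\xi_k$.

### 2.3 Model properties

**Proposition 6.** *Use the knots of Theorem 1 in (1)–(2), with $\phi>(1+\varepsilon)\phi_*$.*

*(a) The laws of $R$ and $X$ are invariant under all isometries of $\mathcal D$.*

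*(b) At each site, $O(\phi^2)$ basis functions are nonzero, and $R(s)$ is a function of the independent pairs $(W_k,P_k)$ with $d(z_k,s)\le\phi+2L$. In particular, the restrictions of $R$ to sets more than $2\phi+4L$ apart are independent.*

*(c) If $\beta=0$, then*

$$\chi_R(s_1,s_2)=\mathrm E\sum_k\min_{i=1,2}B_k(s_i),\qquad \chi_X(s_1,s_2)=\frac{\mathrm E\sum_k\min_{i=1,2}\{B_k(s_i)Z(s_i)_+^\gamma\}}{\mathrm E\,Z(s_1)_+^\gamma}.$$

*Both depend only on $d(s_1,s_2)$, and both are positive exactly when $d(s_1,s_2)<2\phi$.*

Part (a) concerns all finite-dimensional distributions, so it holds at every threshold and for spatial aggregates. Part (c) averages the fixed-knot coefficients of Hazra et al. (2021) over the knots. When $\phi>2\phi_*$ we may take $\varepsilon=1$. The dependence range of $R$ then exceeds the fixed-knot value $2\phi$ by only a bounded number of mesh spacings.

## 3 Limits to further improvement

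We now allow arbitrary admissible knots in (1)–(2), and we also consider the flat torus. *Stationary* means translation invariant on the plane and the torus, and rotation invariant on the sphere.

In Theorem 1, neighboring knots share latent variables. This cannot be avoided.

**Proposition 7.** *Let $\mathcal D$ be the plane, or a sphere on which $\phi$ is less than a quarter of the circumference. If the knots are admissible and mutually independent, then $X$ is not stationary.*

The knots may have arbitrary and different laws here. In particular, no deterministic design is exactly stationary, however many knots it has.

The next result shows that the topology of the domain matters. We call $R$ *$\Lambda$-dependent* if its restrictions to sets more than $\Lambda$ apart are independent.

**Proposition 8.** *Let $\mathcal D=(\mathbb R/T\mathbb Z)^2$ and $\Lambda+2\phi<T/4$. For any nonrandom $K$ and any joint law of $K$ admissible knots, if $X$ is stationary then $R$ is not $\Lambda$-dependent.*

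Fixed rank, exact stationarity and short-range dependence are thus compatible on the globe, but incompatible under periodic boundary conditions.

Finally, the local rule must refer to fixed coordinates. The following statement adapts the Ramsey argument of Holroyd et al. (2017).

**Proposition 9.** *Suppose that a planar knot set is a function of the noise that has finite range and commutes with horizontal translations. If the number of knots in every unit disc is bounded by a constant, then the knots are not admissible for any $\phi$.*

## 4 Discussion

The nonstationarity of the SHOT model is not forced by its rank, its compact supports, its sum-to-one constraint or the independence of its latent variables. All of these are compatible with exact stationarity and isotropy on the plane and on large spheres. In the plane, the knot density needed for exact invariance has the same infimum as the density needed for coverage.

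The construction has clear limitations. The constant $c_0$ from our proof is enormous, and the maps $f_k$ are merely measurable, so we make no claim about the speed of Markov chain Monte Carlo. Invariance holds after averaging over the knots, which should therefore be redrawn for each temporal replicate. As in the original model, $X$ has a finite dependence range only if $Z$ does.

It would be useful to find a version with moderate constants and smooth maps $f_k$. We also do not know whether the order $1/\varepsilon$ of $L$ is optimal as the design approaches Kershner's bound.

## Supplementary Material

### S1 Proof of Lemma 2

**Choice of bases.** Put $D_n=2^{20+n}$ and $\delta_n=D_n^{-1/4}$ for $n\ge0$, so that $\sum_n\delta_n<1/5$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and identify $\mathbb R^{D_{n+1}}$ with $\mathbb R^2\otimes\mathbb R^{D_n}$. A *type* is one of the eight triples $t=(i,j,\sigma)\in\{1,2\}^2\times\{-1,1\}$.

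For each $n$ and $t$, choose an orthonormal basis $\mathcal E_{n,t}$ of $\mathbb R^{D_n}$ such that, whenever $t\ne t'$,

$$\begin{aligned}|\langle u,u'\rangle|&\le\delta_n&&(u\in\mathcal E_{n,t},\ u'\in\mathcal E_{n,t'}),\\ |\langle e_l\otimes u,u'\rangle|&\le\delta_{n+1}&&(u\in\mathcal E_{n,t},\ u'\in\mathcal E_{n+1,t'},\ l=1,2).\end{aligned} \tag{6}$$

To see that this is possible, choose all the bases independently from Haar measure. The inner product of a uniform unit vector in $\mathbb R^D$ with a fixed unit vector exceeds $\delta$ in modulus with probability at most $2e^{-D\delta^2/2}$. Fewer than $100D_n^2$ of the conditions concern dimension $D_n$. Thus (6) fails with probability at most $\sum_n200D_n^2\exp(-D_n^{1/2}/2)<1$. We fix bases satisfying (6).

**The state space.** A state is a sequence $x=(t,u_0,u_1,\dots)$ with $u_n\in\pm\mathcal E_{n,t}$. Under $\mu$ the type is uniform and, given the type, the $u_n$ are independent and uniform. Set $\operatorname{col}(x)=(t,u_0)$. Define unit vectors in $\mathbb R^{4D_n}$ by

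$$a_n(x)=\sigma\,e_i\otimes e_j\otimes u_n,\qquad b_n(x)=e_{3-i}\otimes u_{n+1}.$$

Given $t$, the vector $u_n$ has mean zero and covariance $I/D_n$. Hence $a_n$ and $b_n$ have mean zero, and both have covariance $I/(4D_n)$.

Any two distinct vectors in the list $a_0,b_0,a_1,b_1,\dots$ are uncorrelated. If they involve different $u_n$, this follows from conditional independence. For the remaining pairs $(a_{n+1},b_n)$, the conditional cross-covariance given $t$ is $\sigma$ times a matrix depending only on $(i,j)$, and so averages to zero. Consequently,

$$\int(a_n-b_n)(a_m+b_m)^\top d\mu=0\qquad\text{for all }m,n\ge0. \tag{7}$$

**The kernel.** Using primes for quantities evaluated at $x'$, define

$$H_n=\langle b_n,b_n'\rangle-\langle a_{n+1},a_{n+1}'\rangle+\langle a_n,b_n'\rangle-\langle b_n,a_n'\rangle,\qquad p(x,x')=1-\langle a_0,a_0'\rangle+\sum_{n\ge0}H_n.$$

Expanding the tensor products gives

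$$H_n=\begin{cases}(1-\sigma\sigma'\mathbf 1_{j=j'})\langle u_{n+1},u_{n+1}'\rangle,&i=i',\\ \sigma\langle e_j\otimes u_n,u_{n+1}'\rangle-\sigma'\langle u_{n+1},e_{j'}\otimes u_n'\rangle,&i\ne i'.\end{cases}$$

If $t=t'$, every $H_n$ vanishes and $p=1-\langle u_0,u_0'\rangle$. This is nonnegative, and it is zero when the colors agree. If $t\ne t'$, then (6) gives $|\langle a_0,a_0'\rangle|\le\delta_0$ and $|H_n|\le2\delta_{n+1}$, so $|p-1|<2/5$. The series therefore converges uniformly, and $0\le p\le2$.

**The identities (3).** Let

$$G_M(x,x')=-\sum_{n=0}^M\langle a_n+b_n,\ a_n'-b_n'\rangle=-\langle a_0,a_0'\rangle+\sum_{n=0}^MH_n+\langle a_{M+1},a_{M+1}'\rangle.$$

By the first expression, $G_M$ integrates to zero in either argument, and (7) gives $\int G_M(x,y)G_M(y,x')\,\mu(dy)=0$.

In the second expression, with either argument fixed, the last term has squared $L^2(\mu)$ norm $1/(4D_{M+1})$. Hence $G_M(x,\cdot)\to p(x,\cdot)-1$ and $G_M(\cdot,x')\to p(\cdot,x')-1$ in $L^2(\mu)$, for every $x$ and $x'$. Passing to the limit, $p-1$ integrates to zero in either argument and

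$$\int\{p(x,y)-1\}\{p(y,x')-1\}\,\mu(dy)=0.$$

This proves (3). ∎

### S2 Proof of Lemma 3

On the plane and on the sphere, comparison of areas shows that a disc of radius $ar$ contains at most $(2a+1)^2$ points of an $r$-separated set. We split the marks at each point into infinitely many infinite blocks. One block is used at each level of Step 3, and one is reserved for later use.

**Step 1: invariant local selection.** Let $S$ be an $r/2$-separated set carrying fresh marks. We construct a maximal $r$-separated subset of $S$, computed from $S$ and its marks with range $O(r)$, whose conditional law given $S$ commutes with isometries. The reduction from graphs to paths is a variant of that in Timár (2024).

Join two points of $S$ if their distance is less than $r$. All degrees are at most 24. Give the vertices independent uniform labels, and direct each edge toward the larger label. Say that $u\to v$ has *class* $(a,b)$ if $v$ has the $a$th smallest label among the neighbors of $u$, and $u$ has the $b$th smallest label among the neighbors of $v$.

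Within a class, each vertex has at most one incoming and one outgoing edge, and there are no directed cycles. The probability that a directed path with $n$ edges starts at a given vertex is at most $24^n/(n+1)!$, and likewise for paths ending there. Thus each class almost surely partitions $S$ into finite directed paths, some of which may be single vertices.

Run an independent stationary chain (4) along every path of every class. Each vertex receives a vector of $24^2$ colors, and adjacent vertices receive different vectors. Go through the finitely many possible vectors in a fixed order. At each stage, select every vertex that has the current vector and no previously selected neighbor. This greedy procedure yields a maximal independent set of the graph in $O(1)$ stages. Its law has been described using distances only, so it commutes with isometries.

It remains to sample the chains locally. Fix a deterministic maximal $r/8$-separated subset of $\mathcal D$. Color it with $O(1)$ colors so that distinct points within distance $2r$ get different colors. Let $\kappa(x)$ be the color of the point nearest to $x$, with ties broken in a fixed order. Then $\kappa(x)\ne\kappa(y)$ whenever $r/2\le d(x,y)<r$, so $\kappa$ properly colors each of our paths.

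On each path, apply the greedy procedure to $\kappa$ to choose anchors, and sample the states as in §2.2.2. These operations have range $O(r)$. By (4), the resulting chains have the required joint law given $S$ and the labels, whatever $\kappa$ is.

**Step 2: seeds.** Put $r_j=2^{-j}\ell$ for $j\ge0$. Build a set $\mathcal P_j$ in $j^2$ rounds, each using a new Poisson process of intensity $r_j^{-2}$. Accept a point if it is at distance at least $r_j$ from all other points of its round and from all points accepted in earlier rounds. The set $\mathcal P_j$ is $r_j$-separated, has an invariant law, and has range $j^2r_j$.

Fix a site $x$, and suppose that the open disc of radius $3r_j/2$ about $x$ contains no accepted point yet. With probability at least an absolute constant $q>0$, the next round has exactly one point in this disc, and that point is within $r_j/2$ of $x$. It is then accepted. Therefore

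$$\Pr\{d(x,\mathcal P_j)\ge3r_j/2\}\le(1-q)^{j^2}.$$

Call level $j$ *full on $A$* if $d(x,\mathcal P_j)<2r_j$ for all $x\in A$. A bounded set $A$ is covered by at most $C_A4^j$ discs of radius $r_j/2$, with $C_A$ independent of $j$. By the Borel–Cantelli lemma, almost surely all sufficiently high levels are full on $A$.

**Step 3: passing from fine to coarse scales.** For an $r_{j+1}$-separated set $S$, define $\mathcal T_j(S)$ as follows. Discard the points of $S$ at distance less than $2r_j$ from $\mathcal P_j$, apply Step 1 with $r=r_j$ to the remaining points, and add $\mathcal P_j$. The output is $r_j$-separated, and every point of $S$ is within distance $2r_j$ of it.

Set

$$\mathcal N_n=\mathcal T_0\circ\mathcal T_1\circ\dots\circ\mathcal T_n(\emptyset).$$

Each map uses randomness that is fresh given its input, and its law commutes with isometries. Hence $\mathcal N_n$ has an invariant law. Its range is at most

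$$a=\sum_{j\ge0}\{j^2+O(1)\}r_j=O(\ell).$$

Let $A$ be bounded, and choose a level $j$ that is full on the $a$-neighborhood of $A$. In this neighborhood, the output of $\mathcal T_j$ equals $\mathcal P_j$ whatever its input is. Thus $\mathcal N_n\cap A$ is the same for all $n\ge j$. The sets $\mathcal N_n$ therefore stabilize on bounded sets to a limit $\mathcal N$, which is $\ell$-separated, has an invariant law and has range $a$.

Finally, if level $j$ is full at $x$ and $n\ge j$, then $d(x,\mathcal N_n)\le\sum_{i\le j}2r_i<4\ell$. By stabilization, $d(x,\mathcal N)\le4\ell$ for all $x$. ∎

### S3 Proof of Lemma 4

For almost every $x\in Q_k$, the segment from $z_k$ to $x$ avoids the vertices and has neither endpoint on an edge. Its net number of entries into $F$ is then $\mathbf 1_F(x)-\mathbf 1_F(z_k)$. Integrating over $x$ and using $|Q_k|=1$ gives

$$\sum_{F'}w(F,F')=|F|-m_F. \tag{8}$$

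Only points within distance two of the common edge contribute to $w(F,F')$, so $w(F,F')=O(\ell)$. Since $F$ has $O(1)$ edges, the stated bounds follow from (5) and (8).

Regard $w$ as an antisymmetric function on directed edges, by writing $w_{uv}=w(F,F')$ when $u\to v$ runs counterclockwise around $F$. Let $\tau(y)=y-\operatorname{round}(y)$, which has period one. The differences $\theta_v-\theta_u$ sum to zero around a cell, so (5) and (8) yield

$$n_F=|F|-\sum_{u\to v\text{ in }\partial F}\tau(w_{uv}+\theta_v-\theta_u). \tag{9}$$

Let $w'$ come from another mesh. By (8), the sum of $w'-w$ around every cell is an integer. On the plane or the sphere, every simple cycle of edges bounds a finite union of cells. The sum of $w'-w$ along any closed walk is therefore an integer. It follows that there is a function $\psi$ on the vertices with

$$w'_{uv}\equiv w_{uv}+\psi_v-\psi_u\pmod 1.$$

Given the tessellation, the variables $(\theta_v+\psi_v)\bmod1$ are again independent and uniform. By (9), the two meshes give the same joint law of the counts.

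Reversing the orientation leaves $w(F,F')$ unchanged and interchanges $u$ and $v$ in (5). In (9) this amounts to replacing each $\theta_v$ by $-\theta_v$ modulo one, which also preserves the law. ∎

### S4 Proof of Lemma 5

In the plane, put $\tilde F=F$. On the sphere, let $\tilde F$ be the central projection of $F$ onto the tangent plane at the center of the cell. This is a convex polygon with perimeter $O(\ell)$. The projection multiplies lengths and areas by factors between $1$ and $1+O(\ell^2/K)$. Since $\ell^2/K\le c_1^2\varepsilon/c_0$, a large $c_0$ makes these factors at most $1+\varepsilon/4$. It also ensures the condition on $\ell$ in Lemma 3.

Put $\rho=(1+\varepsilon)\phi_*$. We place points in $\tilde F$ in three stages.

First, take a uniformly rotated and shifted triangular lattice with covering radius $\rho$, and keep its points in $\tilde F$. Their hexagonal cells have area $(1+\varepsilon)^2$ and lie within distance $\rho$ of $\tilde F$. So there are at most $(1+\varepsilon)^{-2}|\tilde F|+O(\ell)$ of them. Every site of $\tilde F$ farther than $\rho$ from the boundary is within $\rho$ of one of these points.

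Second, as long as some sites of $\tilde F$ are farther than $\rho$ from all chosen points, add a point uniformly distributed among these sites. They form a relatively open set, so they have positive area. The added points are $\rho$-separated and lie within $\rho$ of the boundary, so this stage ends after $O(\ell)$ steps.

For $0<\varepsilon\le1$ we have $(1+\varepsilon)^{-2}(1+\varepsilon/4)\le1-\varepsilon/2$. The number of points used so far is therefore at most $(1-\varepsilon/2)|F|+O(\ell)$. Now $\varepsilon|F|\ge c_1\ell/2$ and $n_F=|F|+O(\ell)$. For large $c_1$, we have thus used at most $n_F$ points, and also $n_F\le2|F|$.

Third, add points until there are $n_F$, each uniformly distributed among the sites farther than $1/3$ from all earlier points. This is possible because the excluded area is at most $n_F\pi/9<|\tilde F|$.

The points are $1/3$-separated and almost surely interior. Projecting back does not increase distances, and divides them by at most $5/4$. This gives the stated covering and separation properties. The law of every stage commutes with isometries. ∎

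### S5 Proof of Theorem 1

Take $\ell=c_1/\varepsilon$. By Lemma 4, each cell starts with at least $\ell^2/2-O(\ell)$ indices and must give away only $O(\ell)$. For large $c_1$, the exchange in §2.2.5 can therefore be carried out. To be definite, let each cell give away its indices in increasing order, serving its neighbors in the order of their least node index. Let it assign the indices that it finally holds, in increasing order, to its points in order of placement.

Each index stays in its cell or moves to an adjacent one, so $d(\xi_k,z_k)\le16\ell$. Knots are interior to their cells and $1/4$-separated within a cell, and a unit disc meets $O(1)$ cells. This proves (a), and (b) follows from Lemma 5.

For (c), let $g$ be an isometry. The tessellation has an invariant law. Applying $g$ to the tessellation and its counts gives the counts (5) for the image tessellation, computed from the image mesh and the image orientation. By Lemma 4, the tessellation marked with its counts therefore has an invariant law. The placement in Lemma 5 commutes with isometries in law, so the knot set has an invariant law too.

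It remains to identify the maps $f_k$. Take each $\theta_v$ from a reserved mark at the center of an incident cell, chosen by a fixed local rule. Use other reserved marks at each center for the placement in its cell. Then $\xi_k$ is determined by the points of $\mathcal N$ within distance $O(\ell)$ of $z_k$ and their marks. By Lemma 3, it is a function of the noise within distance $O(\ell)$ of $z_k$.

The restrictions of the noise to the sets $Q_j$ are independent random elements of standard Borel spaces. Each can thus be realized as a measurable function of one uniform variable $W_j$. Since $Q_j$ has diameter at most two, the representation follows for large $c_0$. ∎

### S6 Proof of Proposition 6

The knots are admissible by Theorem 1(a) and (b). The process $R$ is an isometry-equivariant function of the knot set marked by the i.i.d. variables $P_k$, and $Z$ is independent of it and invariant. This gives (a).

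Only knots whose nodes lie within $\phi+L$ of $s$ can affect $R(s)$, and each is determined by the variables $W_j$ within a further distance $L$. By Theorem 1(a), at most $m=O(\phi^2)$ knots lie within $\phi$ of a site. This gives (b).

For (c), condition on the knots and on $Z$, and put $a_{ik}=B_k(s_i)^{1/\gamma}Z(s_i)_+$. The standard single-large-jump asymptotics for finitely many independent Pareto variables give

$$x^\gamma\Pr\Big(\sum_ka_{1k}P_k>x,\ \sum_ka_{2k}P_k>x\Big)\longrightarrow\sum_k\min(a_{1k},a_{2k})^\gamma,\qquad x\to\infty.$$

By a union bound, the left side is at most $m^\gamma\sum_ka_{1k}^\gamma=m^\gamma Z(s_1)_+^\gamma$, which is integrable. We may therefore take expectations. The case $s_1=s_2$ gives $x^\gamma\Pr\{X(s_1)>x\}\to\mathrm E\,Z(s_1)_+^\gamma$. The margins are identical and continuous, so the ratio of the two limits is $\chi_X$. Replacing $Z$ by one gives $\chi_R$.

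Both $Z(s_1)$ and $Z(s_2)$ are positive with positive probability. Hence each coefficient is positive exactly when, with positive probability, a knot lies in the intersection of the open discs of radius $\phi$ about $s_1$ and $s_2$. By invariance, the mean measure of the knots is a positive multiple of area. The condition is thus equivalent to $d(s_1,s_2)<2\phi$. ∎

### S7 Proofs of Propositions 7 and 8

**Lemma 10.** *Consider admissible knots on the plane, on a sphere with $\phi$ less than a quarter of the circumference, or on a torus with $\phi<T/8$. For every $\eta>0$, the knots in a Borel set $A$ are almost surely determined by $R$ on the $(\phi+\eta)$-neighborhood of $A$. If $X$ is stationary, so is the knot set.*

*Proof.* The process $R$ determines $V$ pointwise. Let $\Sigma$ be the closed set of sites having no neighborhood on which $V$ is real analytic, and let $\Gamma(z)$ be the circle of radius $\phi$ about $z$. By (1), $\Sigma$ is contained in the union of the knots and the circles $\Gamma(\xi_k)$.

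Condition on the knots and fix $s\in\Gamma(\xi_k)$. The function $B_k^{1/\gamma}$ is not analytic near $s$, since it vanishes on one side of the circle and is positive on the other. Given the other Pareto variables, $V$ is therefore analytic near $s$ for at most one value of $P_k$. Hence $s\in\Sigma$ almost surely. Applying this to a countable dense subset of each circle gives $\Gamma(\xi_k)\subset\Sigma$ for all $k$.

Circles of radius $\phi$ with different centers meet in finitely many points. So, almost surely,

$$\{\xi_k\}=\{z:\Gamma(z)\subset\Sigma\}.$$

This recovery rule has the stated locality and commutes with isometries. It is measurable, because local analyticity of a continuous function can be expressed by countably many bounds on finite differences.

Now suppose that $X$ is stationary. At any finite collection of sites, $\log|X|=\log R+\log|Z|$ is a sum of independent vectors. The vector $\log|Z|$ has exponential moments near the origin, so its characteristic function is real analytic and is nonzero on a dense set. Since $Z$ is stationary, dividing characteristic functions shows that $R$ is stationary. As $R$ has continuous paths, the recovery rule shows that the knot set is stationary. ∎

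*Proof of Proposition 7.* Suppose that $X$ is stationary, and let $\nu_k$ be the law of $\xi_k$. Let $f\ge0$ be continuous with compact support. Local finiteness and the second Borel–Cantelli lemma give $\sum_k\nu_k(f)<\infty$. By independence,

$$\mathrm E\prod_k\{1+yf(\xi_k)\}=\prod_k\{1+y\,\nu_k(f)\},\qquad y\ge0.$$

The right side extends to an entire function whose zeros are the numbers $-1/\nu_k(f)$ with $\nu_k(f)>0$. Thus the law of the knot set determines the countable set $E_f=\{0\}\cup\{\nu_k(f)\}_k$.

By Lemma 10, $\nu_k(f\circ g)\in E_f$ for every translation of the plane, or rotation of the sphere, $g$. This quantity is continuous in $g$ and the group is connected, so it is constant. Hence every $\nu_k$ is invariant.

The plane has no invariant probability measure. On the sphere, the knots must be independent and uniform. With positive probability they then all fall in a small cap, which leaves the opposite pole uncovered. This contradicts admissibility. ∎

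*Proof of Proposition 8.* Suppose that $X$ is stationary and that $R$ is $\Lambda$-dependent. By Lemma 10, the knot set is stationary, and its restrictions to sets more than $\Lambda+2\phi$ apart are independent. Let $G_a$ be the probability generating function of the number of knots in a vertical band of width $a$. It is a polynomial with $G_a(1)=1$ and $G_a'(1)=Ka/T$.

For $0<t<T/4-\Lambda-2\phi$, cut the torus into four consecutive vertical bands of widths $T/4+t$, $T/4$, $T/4-t$ and $T/4$. Call their counts $N_1,\dots,N_4$. Then $N_1$ is independent of $N_3$, $N_2$ is independent of $N_4$, and $N_1+N_3=K-N_2-N_4$. Therefore

$$G_{T/4+t}(y)\,G_{T/4-t}(y)=y^K\,G_{T/4}(1/y)^2.$$

The right side is a nonzero polynomial that does not depend on $t$. It has only finitely many polynomial divisors that equal one at $y=1$. But the polynomials $G_{T/4+t}$ are all distinct, because their derivatives at one are distinct. This is a contradiction. ∎

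### S8 Proof of Proposition 9

The rectangle $[0,2\phi)\times(-\phi,\phi)$ contains fewer than $n$ knots, for some nonrandom $n$. Cut it into $n$ columns of equal width, and let $I_i$ indicate that column $i$ contains a knot. Extend the columns to a partition of the plane into vertical strips. Let $U_i$ be the noise in strip $i$, translated to a common position. The $U_i$ are i.i.d., and the assumptions give

$$I_i=g(U_{i-b},\dots,U_{i+b})$$

for some integer $b$ and a single measurable $\{0,1\}$-valued function $g$.

Color each subset $\{i_0<\dots<i_{2b}\}$ of $\{1,\dots,M\}$ by $g(U_{i_0},\dots,U_{i_{2b}})$. By Ramsey's theorem, for large $M$ there is always a set of $n+2b$ indices all of whose $(2b+1)$-subsets have the same color. Some fixed set of indices has this property with positive probability. Since the $U_i$ are i.i.d., it follows that $\Pr(I_1=\dots=I_n)>0$.

The common value cannot be one, because there are fewer than $n$ knots. So the rectangle is empty with positive probability, and its center is then uncovered. ∎
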